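\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NC}{\texttt{NashConv}}
\newcommand{\NR}{\texttt{NashRegret}}
\newcommand{\Cut}{\texttt{NestedCut}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\title{NC-OML: Online Reinforcement Learning with Occupation Measures\\ for Large Monotone Games without Continuity}
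\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning of Nash equilibria in symmetric $N$-player Markov games with unknown transitions and unknown Lasry--Lions monotone rewards. For Lipschitz rewards, Hu and Zhang bounded the cumulative Nash gap over $M$ episodes by $\tilde O(M^{11/12}+N^{-1/6}M)$, and by $\tilde O(M^{3/4}+N^{-1/2}M)$ under strong monotonicity. We give a polynomial-time algorithm, \texttt{NC-OML} (Nested-Cut Occupation-Measure Learning), with regret $\tilde O(M^{1/2}+N^{-1/2}M)$ for all bounded monotone rewards. It needs neither strong monotonicity nor any continuity of the rewards. In particular, it covers games whose mean-field equilibrium stays far from equilibrium in the finite game as $N$ grows. If the rewards have modulus of continuity $\omega$, the factor $N^{-1/2}$ improves to $N^{-1/2}\omega(N^{-1/2})+N^{-1}$, which is of order $N^{-(1+\beta)/2}$ for $\beta$-H\"older rewards. Lower bounds show that, for every $\beta\in[0,1]$, both exponents are optimal among guarantees that are polynomial in the numbers of states, actions and time steps.
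\end{abstract}

{\small\textbf{Key words.} symmetric $N$-player games, mean-field games, discontinuous rewards, Nash regret, occupation measure, cutting planes}

\section{Introduction}

In many large systems, an agent's payoff depends on the other agents only through their empirical distribution. Mean-field games (MFGs) \cite{HMC,LL} replace this distribution by a deterministic flow. When the rewards are continuous in the distribution, an equilibrium of the limiting game is an approximate equilibrium of the finite game \cite{SBR}. This is the usual justification for learning the former in order to play the latter.

Continuity excludes simple interactions, such as a facility that fails above its capacity or a tariff with a threshold. These rewards can satisfy the Lasry--Lions monotonicity condition, and yet the mean-field equilibrium can leave a constant Nash gap however large the population is (Remark~\ref{rem:example}). This paper shows that monotonicity alone suffices for learning the finite game, and determines the optimal exponents.

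\paragraph{Online RL and mean-field RL.}
In online reinforcement learning (RL) there is no simulator. The agents play one strategy profile per episode, and the Nash regret is the sum of the Nash gaps of all profiles played. The closest earlier work is that of Hu and Zhang \cite{HZ}, whose game model and regret we adopt. Their algorithm \texttt{MF-OML} applies forward-backward splitting to an inclusion over occupation measures, building on \cite{GHZ}. Their bounds \cite[Theorem 14]{HZ} appear in Table~\ref{tab}, and we know of no better published regret bounds for this model. Learning with finitely many agents has also been studied for static monotone games \cite{YCH} and for approximately symmetric games \cite{YH}. For known monotone MFGs, recent last-iterate results cover proximal point \cite{IAA}, anchored \cite{ABS} and Mirror-Prox \cite{GBDMO} methods. These analyses use Lipschitz dependence on the population.

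\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Rewards (always bounded) & Nash regret\\
\midrule
\cite{HZ} & monotone, Lipschitz & $\tilde O(M^{11/12}+N^{-1/6}M)$\\
\cite{HZ} & strongly monotone, Lipschitz & $\tilde O(M^{3/4}+N^{-1/2}M)$\\
Theorem~\ref{thm:main} & monotone, possibly discontinuous & $\tilde O(M^{1/2}+N^{-1/2}M)$\\
Theorem~\ref{thm:main} & monotone, $\beta$-H\"older, $0<\beta\le1$ & $\tilde O(M^{1/2}+N^{-(1+\beta)/2}M)$\\
\bottomrule
\end{tabular}
\caption{Dependence on the number of episodes $M$ and the number of agents $N$.}
\label{tab}
\end{table}

\paragraph{This work and its contributions.}
\begin{itemize}
\item We remove the Lipschitz assumption from the main theorem of \cite{HZ} and improve both of its regret bounds (Theorem~\ref{thm:main}). For general monotone rewards, the constant in our bound is a polynomial in the numbers of states, actions and time steps. It involves no Lipschitz constant, monotonicity modulus or minimal visitation probability.
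\item We identify how the linear term depends on regularity. For every concave modulus of continuity, the upper bound is matched up to logarithms and a polynomial in the size of the model (Theorem~\ref{thm:lower}). The lower bound applies to algorithms with unlimited computation.
\end{itemize}

\paragraph{Technical challenges and novelties.}
Since the mean-field limit can be misleading, we work with the expected rewards of the finite game. These need not be monotone. We show that their monotonicity defect is at most of order $N^{-1/2}$ times the distance between the \emph{logarithms} of two occupation measures. Errors in the estimated transitions produce a defect of the same form, and a logarithmic barrier absorbs both.

The resulting operator has a Lipschitz constant that grows with $N$, so the regret may depend on this constant only logarithmically. Cutting-plane methods allow this, but they query points far from equilibrium, where accurate estimation is expensive. We obtain a valid cut at such a point by playing a different point that has a small Nash gap. That point is found by a recursive call at a coarser accuracy. The costs of the levels form a geometric series, which yields the $\sqrt M$ term.

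\paragraph{Other related works.}
Randomization is known to smooth anonymous games \cite{GT,CDS,PSS}, but the equilibrium algorithms based on this fact are designed for a fixed number of actions. Grouping agents by their initial states appears in the approximation analysis of \cite{CH}. Adding successively stronger regularizers is the idea of Allen-Zhu \cite{AZ}, extended to saddle points and variational inequalities in \cite{CL,JLZ}. We use the accuracy certificates of \cite{NOR}, and our distance penalty is modeled on the Pasch--Hausdorff envelope of convex analysis. Cutting planes with low regret were developed for convex bandits in \cite{AFHKR}. Last-iterate rates of order $M^{-1/2}$ are known for zero-sum matrix games with observed actions \cite{HLLZ,Zhang}. Our exploration phase is a variant of reward-free and layer-by-layer exploration \cite{JKSY,QYMW}. The lower bound on the linear term adapts the reduction from fixed points to imitation games and uses the query lower bound of \cite{HPV,Bab}.

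\paragraph{Outline.}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:solver} solves almost monotone inclusions at a small cumulative cost (Theorem~\ref{thm:solver}). Section~\ref{sec:online} reduces the game to such an inclusion and gives the regret bounds. Section~\ref{sec:proofs} contains the remaining proofs.

\section{$N$-player games and monotone rewards}\label{sec:setup}

\paragraph{Problem setup.}
There are $N$ agents, a set $\cS$ of $S$ states, a set $\cA$ of $A\ge2$ actions, and time steps $t=0,\dots,T-1$. Agent $i$ starts from a fixed, known state $s_0^i$. Write $z_t^i=(s_t^i,a_t^i)$ and $L_t^N=\frac1N\sum_i e_{z_t^i}\in\Delta(\cS\times\cA)$, where $e_z$ is the unit vector at $z$. At time $t$, agent $i$ receives a random reward whose mean, given the past and the current states and actions, is $R_t(z_t^i,L_t^N)$. The reward noise may be correlated across agents. The agents then move independently, with $s_{t+1}^i\sim P_t(\cdot|z_t^i)$.

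Let $\Pi$ be the set of policies $\pi=(\pi_t)_t$ with $\pi_t:\cS\to\Delta(\cA)$. Under a profile $\boldsymbol\pi\in\Pi^N$ the agents randomize independently, and $V^i(\boldsymbol\pi)$ denotes the expected total reward of agent $i$.

\begin{definition}[Nash gap]
The Nash gap of a profile is
\[
\NC(\boldsymbol\pi)=\frac1N\sum_{i=1}^N\Big(\max_{\tilde\pi\in\Pi}V^i(\tilde\pi,\boldsymbol\pi^{-i})-V^i(\boldsymbol\pi)\Big).
\]
\end{definition}

\paragraph{Standing assumptions.}
\begin{assumption}\label{as:bounded}
The random rewards and the functions $R_t$ take values in $[-1,1]$.
\end{assumption}
\begin{assumption}\label{as:mono}
For all $t$ and all $L,L'\in\Delta(\cS\times\cA)$, we have $\ip{R_t(\cdot,L)-R_t(\cdot,L')}{L-L'}\le0$.
\end{assumption}
Assumption~\ref{as:mono} is equivalent to \cite[Assumption 2]{HZ} with $\lambda=0$, as one sees by comparing flows that differ at a single time. To measure any additional regularity, put
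\begin{equation}\label{eq:gamma}
\omega(r)=\sup_{t,\,z,\,\|L-L'\|_1\le r}|R_t(z,L)-R_t(z,L')|,\qquad
\gamma_N=\frac{\omega(N^{-1/2})}{\sqrt N}+\frac1N .
\end{equation}
We do not assume that $\omega(r)\to0$ as $r\to0$. Since $\omega\le2$, we always have $\gamma_N\le3/\sqrt N$.

\begin{remark}[Failure of the mean-field approximation]\label{rem:example}
Let $S=T=1$ and $A=2$. The first action pays $0$. The second pays $1$, $0$ or $-1/2$ according as the fraction using it is below, equal to or above $1/2$. Both assumptions hold, and the only mean-field equilibrium is the uniform policy. If all $N$ agents use this policy, the expected reward of the second action tends to $1/4$. Hence $\NC\to1/8$ as $N\to\infty$.
\end{remark}

\section{Solving almost monotone inclusions via nested cuts}\label{sec:solver}

This section treats an abstract problem. In Section~\ref{sec:online}, $K$ will be a set of occupation measures, $F$ a vector of negative rewards, and $G$ the Nash gap. Norms without a subscript are Euclidean, and scalar functions act on vectors coordinatewise.

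\subsection{Almost monotone inclusions and regularizers}

Let $\cI$ be an index set with at most $d$ elements. Let $K\subseteq[0,1]^{\cI}$ be the intersection of a known affine space with the nonnegative orthant. We are given a point $x^{\rm in}\in K$ whose coordinates are all at least $\nu>0$. Let $K_+$ be the set of points of $K$ with positive coordinates, and put $\rho(x,y)=\|\log x-\log y\|$.

The maps $F:K_+\to[-1,1]^{\cI}$ and $G:K_+\to[0,2d]$ are unknown. \emph{Playing} $x$ costs $G(x)$ and returns a vector in $[-1,1]^{\cI}$ with conditional mean $F(x)$. For known $\eta\in(0,1]$ and $C_F\ge1$, we assume that all $x,y\in K_+$ satisfy
\begin{align}
&\ip{F(x)-F(y)}{x-y}\ge-\eta\,\rho(x,y),\tag{C1}\label{C1}\\
&\max\{\|F(x)-F(y)\|,\ |G(x)-G(y)|\}\le C_F\,\rho(x,y),\tag{C2}\label{C2}\\
&G(x)\le\eta d+\max_{u\in K}\Big\{\ip{F(x)}{x-u}+\eta\sum\nolimits_j u_j/x_j\Big\}.\tag{C3}\label{C3}
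\end{align}

\paragraph{Parameters.}
Given a failure probability $\delta\in(0,1)$, set
\begin{gather*}
\ell=\frac{\eta\nu}{5d},\qquad r_i=2^{-i}\frac{\sqrt d}{\ell},\qquad
J=\Big\lceil\log_2\frac{2C_F\sqrt d}{\eta^2\ell^2}\Big\rceil,\qquad W=110J^2,\qquad B=\frac{17Wd^{3/2}}{\nu},\\
\theta=\frac{r_J}{4B\sqrt d},\qquad q=\Big\lceil2d(d+1)\log\frac{4\sqrt d}{\nu\theta}\Big\rceil,\qquad Q=Jq,\qquad \iota=\log\frac{4dQ}{\eta\delta}.
\end{gather*}
Then $r_J\le\eta^2\ell/(2C_F)$ and $Q=O(d^2J^2)$. Let $X=\{x\in K:x_j\ge\ell\text{ for all }j\}$.

\paragraph{Scales and regularizers.}
For a \emph{scale} $\sigma\in[\eta,1]$, define
\[
\xi_\sigma(x)=\sigma x+\eta\log x,\qquad D_\sigma(x,y)=\|\xi_\sigma(x)-\xi_\sigma(y)\|.
\]
The differences $x_j-y_j$ and $\log x_j-\log y_j$ have the same sign. Hence the metric $D_\sigma$ increases with $\sigma$, and
\begin{equation}\label{eq:metric}
D_\sigma(x,y)\ge\max\{\sigma\|x-y\|,\ \eta\rho(x,y)\}.
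\end{equation}
Thus $D_\sigma$ controls both an estimation error of size $\sigma$ and the defect in \eqref{C1}. Let $\phi(x)=-\sum_j\log x_j$.

\begin{definition}[Regularizers and solutions]
A \emph{penalty} of scale $\sigma$ and weight $\lambda$ is a function $H\circ\xi_\sigma$, where $H:\R^{\cI}\to\R$ is convex and $\lambda$-Lipschitz. A \emph{regularizer} is a function
\[
\psi=2W\eta\,\phi+\sum\nolimits_k H_k\circ\xi_{\sigma_k}
\]
with finitely many penalties of total weight at most $W$. A point $x\in K_+$ is a \emph{solution} for $\psi$ if
\begin{equation}\label{eq:solution}
\ip{F(x)}{u-x}+\psi(u)-\psi(x)\ge0\qquad\text{for all }u\in K_+.
\end{equation}
\end{definition}

Penalties need not be convex, but the barrier compensates for this. The three lemmas below are proved in Sections~\ref{pf:reg}--\ref{pf:ellipsoid}.

\begin{lemma}\label{lem:reg}
Let $\psi$ be a regularizer whose penalties have scales at most $\sigma\in[\eta,1]$.
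\begin{enumerate}
\item[(i)] The function $\psi$ is convex on the positive orthant. For $y\in X$ and $p_k\in\partial H_k(\xi_{\sigma_k}(y))$, the vector $\psi'(y)$ with coordinates $-2W\eta/y_j+\sum_k(\sigma_k+\eta/y_j)p_{k,j}$ is a subgradient of norm at most $B-\sqrt d$.
\item[(ii)] A solution for $\psi$ exists. Every solution $x$ lies in $X$ and satisfies $G(x)\le5Wd\sigma$.
\end{enumerate}
\end{lemma}

To localize a solution we use the convex, $54$-Lipschitz Huber function
\[
H_{\zeta,r}(v)=\begin{cases}9\|v-\zeta\|^2/r,&\|v-\zeta\|\le3r,\\ 54\|v-\zeta\|-81r,&\|v-\zeta\|>3r.\end{cases}
\]

\begin{lemma}\label{lem:growth}
Suppose that $\psi$ and $\psi^+=\psi+H_{\zeta,r}\circ\xi_\sigma$ are regularizers, and that some solution $x$ for $\psi$ has $\|\xi_\sigma(x)-\zeta\|\le r$. Then every solution $x^\star$ for $\psi^+$ satisfies
\[
\ip{F(x^\star)}{u-x^\star}+\psi^+(u)-\psi^+(x^\star)\ge3D_\sigma(u,x^\star)-r/4\qquad\text{for all }u\in K_+.
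\]
\end{lemma}

\subsection{Solving the inclusion with nested cuts}

The basic routine is the ellipsoid method with an accuracy certificate \cite{NOR}.

\begin{lemma}\label{lem:ellipsoid}
There is a routine that adaptively queries at most $q$ points $y_k\in X$, receives arbitrary answers $g_k$ with $\|g_k\|\le B$, and returns a probability vector $\mu$ with
\[
\sum\nolimits_k\mu_k\ip{g_k}{y_k-u}\le r_J/4\qquad\text{for all }u\in X.
\]
It performs at most $q$ ellipsoid updates and solves one linear program.
\end{lemma}

Algorithm~\ref{alg:cut} calls this routine $J$ times and halves a localization radius each time. It answers a query $y$ by playing a point $\hat x$ that it computes at a coarser scale.

\begin{algorithm}[ht]
\caption{$\Cut(\psi,\sigma)$}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Set $\psi_0=\psi$, $\zeta_0=0$ and $\sigma'=2Q\sigma$.
\FOR{$i=0,\dots,J-1$}
\STATE Set $\psi_{i+1}=\psi_i+H_{\zeta_i,r_i}\circ\xi_\sigma$ and start the routine of Lemma~\ref{lem:ellipsoid}.
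\FOR{each query $y$ of the routine}
\STATE If $\sigma'>1$, set $\hat x=y$. Otherwise set $\hat x=\Cut\big(\psi_{i+1}+(54J+2)D_{\sigma'}(\cdot,y),\ \sigma'\big)$.
\STATE Play $\hat x$ for $\lceil8d\iota/\sigma^2\rceil$ rounds, and let $\hat F$ be the average observation.
\STATE Answer the query with $g=\hat F+\psi_{i+1}'(y)$.
\ENDFOR
\STATE From the queries $y_k$ and the output $\mu$, compute $\zeta_{i+1}=\sum_k\mu_k\xi_\sigma(y_k)$ and $\bar y=\sum_k\mu_ky_k$.
\ENDFOR
\STATE \textbf{Output:} the last $\bar y$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis of \texttt{NestedCut}}

\begin{theorem}\label{thm:solver}
Suppose that \eqref{C1}--\eqref{C3} hold. The call $\Cut(2W\eta\phi,\eta)$ answers at most $2Q/\eta$ queries, including those of all recursive calls. With probability at least $1-\delta$, its plays have total cost $O(d^6J^6\iota/\eta)$ and its output $x$ satisfies $G(x)\le660J^2d\eta$.
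\end{theorem}

\begin{proof}
\textit{Step 1: The recursion and the good event.}
A call at depth $k$ has scale $(2Q)^k\eta\le1$. There are therefore at most $1+\log_2(1/\eta)\le J$ levels. Along a chain of calls, each level adds penalties of weight at most $54J+(54J+2)\le110J$. So every function $\psi_i$ that occurs is a regularizer, with scales at most that of the current call. By Lemma~\ref{lem:reg}(i), all answers have norm at most $B$.

There are at most $Q^{k+1}\le2^{-k}Q/\eta$ queries at depth $k$, hence at most $2Q/\eta$ in total. For each query, the Azuma--Hoeffding inequality in each coordinate gives $\|\hat F-F(\hat x)\|\le\sigma/2$, except with conditional probability $2de^{-\iota}$. All these bounds hold together with probability at least $1-\delta$. We work on this event.

We claim that every call returns a point within $\rho$-distance $\eta/(2C_F)$ of a solution for its final regularizer $\psi_J$. The proof is by induction from the deepest level. Fix a call of scale $\sigma$, assume the claim for the calls it makes, and choose a solution $x_i$ for each $\psi_i$. We show by a second induction that
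\begin{equation}\label{eq:invariant}
\|\xi_\sigma(x_i)-\zeta_i\|\le r_i .
\end{equation}
For $i=0$ this follows from $x_0\in X$ and $1+\log(1/\ell)\le1/\ell$. Assume it for some $i<J$, and write $x^\star=x_{i+1}$.

\medskip\noindent\textit{Step 2: Each answer is a valid cut.}
Fix a query $y$ in stage $i$. We first find $x^\circ\in K_+$ with $\rho(\hat x,x^\circ)\le\eta/(2C_F)$ and
\begin{equation}\label{eq:transfer}
\ip{F(x^\circ)}{y-x^\circ}+\psi_{i+1}(y)-\psi_{i+1}(x^\circ)\ge2D_\sigma(x^\circ,y),\qquad G(x^\circ)\le5Wd\sigma'.
\end{equation}
If $\sigma'>1$, take $x^\circ=y$. Otherwise, the claim for the recursive call gives a solution $x^\circ$, at the required distance from $\hat x$, for
\[
\psi_{i+1}+(54J+2)D_{\sigma'}(\cdot,y)+p .
\]
Here $p$ is a sum of $J$ Huber penalties of scale $\sigma'$, so $|p(y)-p(x^\circ)|\le54JD_{\sigma'}(x^\circ,y)$. Taking $u=y$ in \eqref{eq:solution} and using $D_{\sigma'}\ge D_\sigma$ gives the first inequality in \eqref{eq:transfer}. The second is Lemma~\ref{lem:reg}(ii).

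By \eqref{C2}, $\|\hat F-F(x^\circ)\|\le\sigma/2+\eta/2\le\sigma$. Consider the convex function $\Phi(u)=\ip{\hat F}{u}+\psi_{i+1}(u)$. From \eqref{eq:metric} and \eqref{eq:transfer},
\[
\Phi(y)-\Phi(x^\circ)\ge D_\sigma(x^\circ,y).
\]
From \eqref{eq:metric}, \eqref{C1} and Lemma~\ref{lem:growth},
\begin{align*}
\Phi(x^\circ)-\Phi(x^\star)&\ge\ip{F(x^\star)}{x^\circ-x^\star}+\psi_{i+1}(x^\circ)-\psi_{i+1}(x^\star)-2D_\sigma(x^\circ,x^\star)\\
&\ge D_\sigma(x^\circ,x^\star)-r_i/4 .
\end{align*}
The answer $g$ is a subgradient of $\Phi$ at $y$. Adding the two bounds and using the triangle inequality gives
\begin{equation}\label{eq:cut}
\ip{g}{y-x^\star}\ge\Phi(y)-\Phi(x^\star)\ge D_\sigma(y,x^\star)-r_i/4 .
\end{equation}

\medskip\noindent\textit{Step 3: The radius halves.}
Since $x^\star\in X$, Lemma~\ref{lem:ellipsoid} and \eqref{eq:cut} imply
\[
\sum\nolimits_k\mu_kD_\sigma(y_k,x^\star)\le r_i/4+r_J/4\le r_{i+1}.
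\]
Convexity of the norm gives \eqref{eq:invariant} for $i+1$. In the last stage, the same inequality and \eqref{eq:metric} give $\|\bar y-x_J\|\le r_J/\eta$. Both points lie in $X$, so $\rho(\bar y,x_J)\le r_J/(\eta\ell)\le\eta/(2C_F)$. This proves the claim. For the outermost call, Lemma~\ref{lem:reg}(ii) and \eqref{C2} now give $G(\bar y)\le5Wd\eta+\eta/2\le660J^2d\eta$.

\medskip\noindent\textit{Step 4: The total cost.}
By \eqref{eq:transfer} and \eqref{C2}, a point played at scale $\sigma$ has $G(\hat x)\le6Wd\sigma'=12WdQ\sigma$. It is played at most $9d\iota/\sigma^2$ times. Summing over the depths, the total cost is at most
\[
\sum_{k\ge0}Q^{k+1}\,\frac{108Wd^2Q\iota}{(2Q)^k\eta}=\frac{216Wd^2Q^2\iota}{\eta}=O(d^6J^6\iota/\eta).\qedhere
\]
\end{proof}

\section{\texttt{NC-OML}: Online RL for Nash equilibria}\label{sec:online}

\paragraph{Nash regret.}
The learner knows neither $R$ nor $P$. In episode $k$ it chooses a profile $\boldsymbol\pi^k$, the game is played afresh, and it observes the agents' states, actions and rewards. Its performance is measured by
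\[
\NR(M)=\sum_{k=0}^{M-1}\NC(\boldsymbol\pi^k).
\]

\paragraph{Overview of \texttt{NC-OML}.}
The algorithm first estimates the transitions. It then runs \Cut\ on the estimated occupation measures, and finally repeats the resulting profile.

Agents with the same initial state $c$ form a \emph{class} and always use the same policy. A nonempty class has size $N_c$ and weight $w_c=N_c/N$. We write $\Gamma_c(\pi;P)$ for the occupation measure of $\pi$ started at $c$, whose $(t,s,a)$ coordinate is $\PP(s_t=s,a_t=a)$. From now on, $d=S^2AT$.

\subsection{Exploration and estimations}

Algorithm~\ref{alg:explore} builds substochastic lower estimates of the transitions, one time step after another. Put $\iota_0=\log(3dS/\delta)$.

\begin{algorithm}[ht]
\caption{$\texttt{Explore}(m)$, run by all classes $c$ in parallel}\label{alg:explore}
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-2$, and for each $(s,a)\in\cS\times\cA$}
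\STATE By dynamic programming, find a policy that maximizes the mass reaching $s$ at time $t$ from $c$ under $\underline P^c_0,\dots,\underline P^c_{t-1}$, and that takes action $a$ at time $t$. Use it for $m$ episodes.
\STATE Let $k$ be the number of class-$c$ trajectories in these episodes with $s_t=s$, and let $\hat p$ be the empirical distribution of their next states.
\STATE Set $\underline P_t^c(\cdot|s,a)=(\hat p-\sqrt{\iota_0/k})_+$, or $0$ if $k=0$.
\ENDFOR
\STATE \textbf{Output:} the kernels $\hat P^c$ obtained by spreading the missing mass of each row of $\underline P^c$ uniformly over $\cS$.
\end{algorithmic}
\end{algorithm}

Define the model error by
\[
\epsilon_c=\sup_{\pi\in\Pi}\|\Gamma_c(\pi;P)-\Gamma_c(\pi;\hat P^c)\|_1,\qquad \epsilon=\sum\nolimits_cw_c\epsilon_c .
\]

\begin{proposition}\label{prop:explore}
Algorithm~\ref{alg:explore} uses at most $SATm$ episodes, and all entries of its output are at least $1/(S\sqrt{Nm})$. With probability at least $1-\delta$, we have $\epsilon\le3S^{5/2}T^2\sqrt{\iota_0/(Nm)}$.
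\end{proposition}
The proof is in Section~\ref{pf:explore}.

\subsection{Representing the $N$-player game with occupation measures}\label{sec:reduction}

Let $\cI$ consist of the tuples $(c,t,s,a)$, where $c$ is a nonempty class and $s=c$ if $t=0$. Omitted coordinates are read as zero. Let $K$ be the set of $x\ge0$ satisfying
\[
\sum_ax_{c,0,c,a}=w_c,\qquad \sum_{a'}x_{c,t+1,s',a'}=\sum_{s,a}\hat P_t^c(s'|s,a)\,x_{c,t,s,a}.
\]
By the usual correspondence between policies and occupation measures (see \cite[Lemma 4]{HZ}), $K$ consists of the vectors $(w_c\Gamma_c(\pi^c;\hat P^c))_c$ with $\pi^c\in\Pi$. A point $x\in K_+$ is generated by the policies
\[
\pi_t^{x,c}(a|s)=\frac{x_{c,t,s,a}}{\sum_{a'}x_{c,t,s,a'}},
\]
taken to be uniform when $t=0$ and $s\ne c$. Let $\boldsymbol\pi^x$ be the corresponding profile. The uniform policies give a point $x^{\rm in}$ with coordinates at least $\nu=1/(SAN\sqrt{Nm})$.

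Playing $x$ means running one episode with $\boldsymbol\pi^x$, at cost $G(x)=\NC(\boldsymbol\pi^x)\le2T$. Coordinate $(c,t,z)$ of the observation is minus the reward of the lowest-indexed agent, of any class, who is at $z$ at time $t$. If there is no such agent, this coordinate is $-1$. The mean observation is $F(x)=-\bar R^x-b^x$, where
\[
\bar R^x_{c,t,z}=\E\,R_t(z,L_t^N),\qquad b^x_{c,t,z}=\E\big[(1-R_t(z,L_t^N))\mathbf 1\{L_t^N(z)=0\}\big].
\]
The expectations are under $\boldsymbol\pi^x$ in the true game and do not depend on $c$.

\begin{proposition}\label{prop:reduction}
Let Assumptions~\ref{as:bounded} and~\ref{as:mono} hold. If $32Td\gamma_N\le\eta\le1$ and $\epsilon\le\eta/(16T)$, then \eqref{C1}--\eqref{C3} hold with $C_F=8NTd$.
\end{proposition}

We need two lemmas, proved in Section~\ref{pf:flows}. Let $\bar x=(w_c\Gamma_c(\pi^{x,c};P))_c$ be the true occupation measure of $\boldsymbol\pi^x$, so that $\|\bar x-x\|_1\le\epsilon$. The first lemma shows that this error varies slowly with $x$. The second bounds the influence of one agent on the expected rewards.

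\begin{lemma}\label{lem:flows}
For $x,y\in K_+$ and $j\in\cI$,
\[
(\bar x_j-\bar y_j)_+\le2T\rho(x,y)\,\bar x_j,\qquad \|(\bar x-x)-(\bar y-y)\|_1\le4T\epsilon\,\rho(x,y).
\]
\end{lemma}

\begin{lemma}\label{lem:influence}
Put $v_N=2\sqrt{SA}\,\omega(N^{-1/2})$. If agent $i$ is in class $c$ and $\bar x_{c,t,z}>0$, then under $\boldsymbol\pi^x$,
\[
\big|\E[R_t(z',L_t^N)\mid z_t^i=z]-\E R_t(z',L_t^N)\big|\le\frac{v_N}{\sqrt{N\bar x_{c,t,z}}}\qquad\text{for all }z'\in\cS\times\cA.
\]
Moreover, $b^x_j\ge0$ and $b_j^x\bar x_j\le1/N$ for all $j\in\cI$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
Fix $x,y\in K_+$ and write $\rho=\rho(x,y)$.

\medskip\noindent\textit{Part 1: Condition \eqref{C1}.}
Fix $t$. Let $(Z_i,Z_i')$ be a maximal coupling of the laws of $z_t^i$ under $\boldsymbol\pi^x$ and $\boldsymbol\pi^y$, chosen independently over $i$. Let $L$ and $L'$ be the two empirical distributions. For $i$ in class $c$,
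\[
\PP(Z_i=z,\ Z_i'\ne z)=(\bar x_{c,t,z}-\bar y_{c,t,z})_+/w_c .
\]
Put $Y(z)=R_t(z,L)-\E R_t(z,L)$, and define $Y'$ from $L'$ in the same way. The conditional law of $L$ given $(Z_i,Z_i')$ depends only on $Z_i$. Also, $Y(Z_i)-Y(Z_i')$ vanishes when $Z_i=Z_i'$. Lemmas~\ref{lem:influence} and~\ref{lem:flows} therefore give
\begin{align*}
|\E\ip{Y}{L-L'}|&=\Big|\frac1N\sum_i\E[Y(Z_i)-Y(Z_i')]\Big|\\
&\le\sum_{c,z:\,\bar x_{c,t,z}>0}(\bar x_{c,t,z}-\bar y_{c,t,z})_+\frac{2v_N}{\sqrt{N\bar x_{c,t,z}}}
\le\frac{4Tv_N\rho}{\sqrt N}\sum_{c,z}\sqrt{\bar x_{c,t,z}} .
\end{align*}
The symmetric bound holds for $Y'$. Assumption~\ref{as:mono}, applied to each realization of $(L,L')$, yields
\[
\ip{\E R_t(\cdot,L)-\E R_t(\cdot,L')}{\E L-\E L'}\le|\E\ip{Y}{L-L'}|+|\E\ip{Y'}{L-L'}| .
\]
Sum over $t$. Since $\sum_j\sqrt{\bar x_j}\le\sqrt{dT}$ and $SAT\le d$,
\[
\ip{\bar R^x-\bar R^y}{\bar x-\bar y}\le8Tv_N\rho\sqrt{dT/N}\le16Td\,\frac{\omega(N^{-1/2})}{\sqrt N}\,\rho .
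\]
The same two lemmas give
\[
\ip{b^x-b^y}{\bar x-\bar y}\le\sum_jb_j^x(\bar x_j-\bar y_j)_++\sum_jb_j^y(\bar y_j-\bar x_j)_+\le\frac{4Td\rho}{N}.
\]
Hence $\ip{F(x)-F(y)}{\bar x-\bar y}\ge-16Td\gamma_N\rho\ge-\eta\rho/2$. By Lemma~\ref{lem:flows} and $\|F(x)-F(y)\|_\infty\le2$, replacing $\bar x-\bar y$ by $x-y$ changes the left side by at most $8T\epsilon\rho\le\eta\rho/2$.

\medskip\noindent\textit{Part 2: Condition \eqref{C2}.}
The time-$t$ parts of $\bar x$ and $\bar y$ are probability vectors. By Lemma~\ref{lem:flows}, their $\ell_1$ distance is at most $4T\rho$. Thus the $\ell_1$ distances between the agents' individual time-$t$ laws sum to at most $4NT\rho$. This also bounds the distance between the joint laws of any set of agents, since these are product laws. Each coordinate of $F$ therefore changes by at most $4NT\rho$. Each value $V^i$, with or without a fixed deviation by $i$, changes by at most $4NT^2\rho$. So $\|F(x)-F(y)\|\le4NT\sqrt d\,\rho$ and $|G(x)-G(y)|\le8NT^2\rho$.

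\medskip\noindent\textit{Part 3: Condition \eqref{C3}.}
For an agent $i$ of class $c$, define under $\boldsymbol\pi^x$
\[
U_{c,t,z}=\E\,R_t\Big(z,\ \tfrac1N\big(e_z+\textstyle\sum_{i'\ne i}e_{z_t^{i'}}\big)\Big).
\]
The trajectories of different agents are independent. Hence a deviation of $i$ to $\pi$ has value $\ip{U_c}{\Gamma_c(\pi;P)}$. As $\|U\|_\infty\le1$,
\[
G(x)=\max_{(\pi^c)_c}\ip{U}{(w_c\Gamma_c(\pi^c;P))_c-\bar x}\le\max_{u\in K}\ip{U}{u-x}+2\epsilon .
\]
Let $\Delta=U+F(x)$, so that $|\Delta_j|\le2$. When $\bar x_{c,t,z}>0$, we have $U_{c,t,z}=\E[R_t(z,L_t^N)\mid z_t^i=z]$. Lemma~\ref{lem:influence} then shows, for every $j$, that
\[
|\Delta_j|\bar x_j\le v_N/\sqrt N+1/N\le2d\gamma_N\le\eta/16 .
\]
Thus $|\Delta_j|x_j\le\eta/16+2\epsilon\le\eta/4$, and
\[
\ip{U}{u-x}=\ip{F(x)}{x-u}+\ip{\Delta}{u-x}\le\ip{F(x)}{x-u}+\frac\eta4\Big(\sum\nolimits_j\frac{u_j}{x_j}+d\Big).
\]
Since $2\epsilon\le\eta/8$, condition \eqref{C3} follows.
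\end{proof}

\subsection{\texttt{NC-OML} and regret analysis}

Algorithm~\ref{alg:main} takes an upper bound $\gamma$ on the quantity $\gamma_N$ of \eqref{eq:gamma}. The choice $\gamma=3/\sqrt N$ is always valid.

\begin{algorithm}[ht]
\caption{\texttt{NC-OML}: Nested-Cut Occupation-Measure Learning}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $M$, $\delta$ and $\gamma\ge\gamma_N$. Stop as soon as $M$ episodes have been played.
\STATE Set $\eta=\max\{d^{5/2}/\sqrt M,\ 32Td\gamma\}$. If $\eta>1$, use the uniform policy in all episodes.
\STATE Run $\texttt{Explore}(m)$ with $m=\lceil2304S^5T^6\iota_0/(N\eta^2)\rceil$.
\STATE Form $K$, $x^{\rm in}$ and $\nu$ as in Section~\ref{sec:reduction}, and set $C_F=8NTd$.
\STATE Compute $x=\Cut(2W\eta\phi,\eta)$.
\STATE Play $\boldsymbol\pi^x$ in all remaining episodes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
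Let Assumptions~\ref{as:bounded} and~\ref{as:mono} hold. Let $M\ge1$, $\delta\in(0,1/2)$ and $\gamma\ge\gamma_N$, and put $d=S^2AT$ and $\Lambda=\log(2dNM/\delta)$. With probability at least $1-2\delta$, \texttt{NC-OML} satisfies
\[
\NR(M)\le C\big(d^{7/2}\Lambda^7\sqrt M+Td^2\Lambda^2\,\gamma M\big),
\]
where $C$ is an absolute constant. In particular:
\begin{itemize}
\item With no further assumption, $\gamma=3/\sqrt N$ gives $\NR(M)=\tilde O(M^{1/2}+N^{-1/2}M)$.
\item If $\omega(r)\le C_Rr^\beta$ with $\beta\in(0,1]$, then $\gamma=(1+C_R)N^{-(1+\beta)/2}$ gives
\[
\NR(M)=\tilde O\big(M^{1/2}+(1+C_R)N^{-(1+\beta)/2}M\big).
\]
\end{itemize}
The algorithm uses a number of arithmetic operations, logarithms and square roots that is polynomial in $d,N,M,\Lambda$, together with polynomially many linear programs of polynomial size.
\end{theorem}

\begin{proof}
Since $d^{5/2}/\sqrt M\le\eta\le d^{5/2}/\sqrt M+32Td\gamma$, it suffices to show that
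\begin{equation}\label{eq:tradeoff}
\NR(M)=O\big(d^6\Lambda^7/\eta+d\Lambda^2\eta M\big).
\end{equation}
If $\eta>1$, this follows from $\NC\le2T$. Suppose that $\eta\le1$.

Because $\gamma\ge1/N$, we have $N\eta\ge32Td$. The regret of the exploration phase is therefore at most
\[
2SAT^2m=O\Big(SAT^2+\frac{S^6AT^8\iota_0}{N\eta^2}\Big)=O\Big(SAT^2+\frac{S^4T^6\iota_0}{\eta}\Big)=O(d^6\Lambda/\eta).
\]
By Proposition~\ref{prop:explore} and the choice of $m$, we have $\epsilon\le\eta/(16T)$ with probability at least $1-\delta$. Condition on any such outcome of the exploration. Proposition~\ref{prop:reduction} allows us to apply Theorem~\ref{thm:solver}.

The numbers $1/\eta$, $1/\nu$ and $C_F$ are polynomially bounded in $d,N,M,\Lambda$, so $J$ and $\iota$ are $O(\Lambda)$. With conditional probability at least $1-\delta$, the full run of \Cut\ costs $O(d^6\Lambda^7/\eta)$ and each later episode costs $O(d\Lambda^2\eta)$. Costs are nonnegative, so stopping after $M$ episodes can only decrease their sum. This proves \eqref{eq:tradeoff}.

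For the computational claim, there are at most $2Q/\eta$ queries, and each regularizer has $O(J^2)$ explicit penalties. The remaining work is that of Lemma~\ref{lem:ellipsoid}, dynamic programming and averaging.
\end{proof}

\begin{remark}[Unknown number of episodes]
Restart the algorithm on blocks of length $2^k$, $k\ge0$, with failure parameters $\delta/2^{k+1}$. Summing over the blocks gives the bound of Theorem~\ref{thm:main} for all $M$ simultaneously, with a larger $C$.
\end{remark}

\begin{remark}[Comparison with \cite{HZ}]
After rescaling the rewards, Theorem~\ref{thm:main} applies to every game that satisfies the hypotheses of \cite[Theorem 14]{HZ}. Our powers of $S,A,T$ are not optimized and are mostly larger than those displayed there. On the other hand, the constants there depend on inverse powers of the smallest positive visitation probability of the uniform policy, which can be exponentially small in $T$. Both algorithms are centralized. Ours uses the data of all agents, whereas \texttt{MF-OML} uses one selected trajectory per episode.
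\end{remark}

\subsection{Lower bounds}

The next theorem allows randomized algorithms with unlimited computation, and arbitrary asymmetric profiles. It is proved in Section~\ref{pf:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following hold for every algorithm. All games below satisfy Assumptions~\ref{as:bounded} and~\ref{as:mono}.
\begin{itemize}
\item[(a)] For all $N$ and $M$, there is a game with $S=T=1$, $A=2$ and $\omega\equiv0$ in which $\E\,\NR(M)\ge\sqrt M/16$.
\item[(b)] Let $\omega_0:(0,2]\to(0,\infty)$ be concave and nondecreasing, with $\omega_0(1)=1$. Let $n\ge C_0$, let $N\ge C_0n^4$ be a multiple of $2n$, and let $M\le2^{c_0n}$. There is a game with $S=2n$, $A=2$, $T=1$, noiseless rewards and $\omega\le\omega_0$ in which
\[
\E\,\NR(M)\ge\frac{c_0}{n^4}\,\frac{\omega_0(N^{-1/2})}{\sqrt N}\,M .
\]
\end{itemize}
\end{theorem}

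Concavity gives $\omega_0(N^{-1/2})/\sqrt N\ge1/N$, so (b) accounts for both terms of $\gamma_N$. Now take $\omega_0(r)=r^\beta$ with $\beta\in[0,1]$, and let $N$ and $M$ be suitable large powers of $2n$. It follows that, for any $a>0$, no algorithm can guarantee regret $\mathrm{poly}(SAT)\,(M^{1-a}+N^{-(1+\beta)/2-a}M)$ on this class.

The two parts have limits. Part (a) uses reward noise shared by the agents, and does not address the smaller class with independent noise. Part (b) does not exclude sublinear regret after exponentially many episodes.

\section{Additional technical proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:reg}}\label{pf:reg}
\begin{proof}
(i) If $\|p\|\le\lambda$, the function
\[
\ip{p}{\xi_\sigma(x)}+\lambda\eta\phi(x)=\sigma\ip{p}{x}-\eta\sum\nolimits_j(\lambda-p_j)\log x_j
\]
is convex. A convex $\lambda$-Lipschitz function $H$ is a supremum of affine functions with slopes of norm at most $\lambda$. Hence $H\circ\xi_\sigma+\lambda\eta\phi$ is convex, and so are $\psi-W\eta\phi$ and $\psi$.

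Replace each $H_k$ by its affine minorant with slope $p_k$ at $\xi_{\sigma_k}(y)$. The result is a smooth regularizer, hence convex. It lies below $\psi$, agrees with $\psi$ at $y$, and has gradient $\psi'(y)$ there. So $\psi'(y)$ is a subgradient. Its norm is at most
\[
2W\eta\sqrt d/\ell+W(1+\eta/\ell)\le16Wd^{3/2}/\nu\le B-\sqrt d .
\]

(ii) The convex function $\psi-W\eta\phi$ is bounded below on the bounded set $K_+$. Therefore $\psi$ is strictly convex and has compact sublevel sets in $K_+$. For $g\in[-1,1]^{\cI}$, the function $\ip{g}{\cdot}+\psi$ has a unique minimizer $x(g)\in K_+$, which is continuous in $g$. By \eqref{C2} and Brouwer's theorem, $g=F(x(g))$ for some $g$. Then $x(g)$ is a solution.

Let $x$ be any solution, let $u\in K$, and put $\Sigma=\sum_ju_j/x_j$. The derivative of $\phi$ at $x$ in direction $u-x$ is at most $d-\Sigma$. For a penalty of weight $\lambda$, the one-sided derivative is at most
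\[
\lambda\big(\sigma\|u-x\|+\eta\|(u-x)/x\|\big)\le\lambda(\sigma\sqrt d+\eta\Sigma+\eta d).
\]
By \eqref{eq:solution}, $0\le\ip{F(x)}{u-x}+2W\eta(d-\Sigma)+W(\sigma\sqrt d+\eta\Sigma+\eta d)$. Since $\eta\le\sigma$,
\[
\ip{F(x)}{x-u}+W\eta\Sigma\le4Wd\sigma .
\]
With \eqref{C3} this gives $G(x)\le5Wd\sigma$. Taking $u=x^{\rm in}$ gives $W\eta\nu/x_j\le4Wd+d\le5Wd$, that is, $x_j\ge\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}
\begin{proof}
Write $H=H_{\zeta,r}$, $v^\star=\xi_\sigma(x^\star)$ and $s=\|v^\star-\zeta\|$. Add the inequalities \eqref{eq:solution} for $x$ and $x^\star$, each tested at the other point. By \eqref{C1} and \eqref{eq:metric},
\[
H(v^\star)\le H(\xi_\sigma(x))+D_\sigma(x,x^\star)\le10r+s .
\]
If $s\ge2r$, the left side is at least $18s$ and the right side is at most $6s$. Hence $s<2r$.

Let $\tilde H$ be the tangent affine function of $H$ at $v^\star$. Along any unit-speed ray from $v^\star$, the function $H-\tilde H$ is convex and equals $9t^2/r$ for $0\le t\le r$. Its tangent line at $t=r/6$ is $3t-r/4$. Consequently
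\begin{equation}\label{eq:bregman}
(H-\tilde H)(\xi_\sigma(u))\ge3D_\sigma(u,x^\star)-r/4 .
\end{equation}
The function $\Psi=\ip{F(x^\star)}{\cdot}+\psi+\tilde H\circ\xi_\sigma$ is convex by Lemma~\ref{lem:reg}(i). Near $x^\star$, it differs from $\ip{F(x^\star)}{\cdot}+\psi^+$ by $O(\|\cdot-x^\star\|^2)$. The latter function is minimized over $K_+$ at $x^\star$. So all feasible directional derivatives of $\Psi$ at $x^\star$ are nonnegative, and $\Psi(u)-\Psi(x^\star)\ge0$ on $K_+$. Adding \eqref{eq:bregman} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ellipsoid}}\label{pf:ellipsoid}
\begin{proof}
Work in the affine space defining $K$, of dimension $n\le d$. The set $X$ contains the ball of radius $\nu/2$ about $x^{\rm in}$ and has diameter at most $\sqrt d$. Start the central-cut ellipsoid method from the ball of radius $\sqrt d$ about $x^{\rm in}$.

If the current center $y$ has $y_j<\ell$ for some $j$, keep the half-space $\{u:u_j\ge y_j\}$, which contains $X$. Otherwise query $y$ and keep $\{u:\ip{g}{u-y}\le0\}$. If an answer is orthogonal to the affine space, stop and put all the weight on that query.

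Each update multiplies the volume by at most $e^{-1/(2(n+1))}$ \cite{GLS}. After $q$ updates, the volume is at most that of a ball of radius $\nu\theta/4$. Fix $u\in X$. The set $u+\theta(X-u)\subseteq X$ contains a ball of radius $\nu\theta/2$, so one of its points $u'$ was removed by some answer $g_k$. For this $k$,
\[
\ip{g_k}{y_k-u}\le\ip{g_k}{u'-u}\le\theta B\sqrt d=r_J/4 .
\]
Thus $\max_{u\in X}\min_k\ip{g_k}{y_k-u}\le r_J/4$. The minimax theorem gives the required $\mu$, which can be computed by linear programming.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:explore}}\label{pf:explore}
\begin{proof}
The number of episodes is clear. A row of $\underline P^c$ is either zero or has missing mass at least $\sqrt{\iota_0/k}$. Since $\iota_0\ge1$ and $k\le Nm$, the lower bound on the entries follows.

Fix a class $c$ and put $n=N_cm$. Let $q_t(s)$ be the maximal mass found in line 2. We show by induction over $t$ that, with high probability, $\underline P_t^c\le P_t$ entrywise and
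\begin{equation}\label{eq:lost}
q_t(s)\big(1-\|\underline P_t^c(\cdot|s,a)\|_1\big)\le3S\sqrt{\iota_0/n}\qquad\text{for all }s,a .
\end{equation}
Condition on the earlier episodes, and suppose that the kernels for earlier times lie below $P$. The count $k$ for $(t,s,a)$ is then binomial with $n$ trials and success probability at least $q_t(s)$. If $nq_t(s)\ge8\iota_0$, the Chernoff bound gives $k\ge nq_t(s)/2$, except with probability $e^{-\iota_0}$. Given $k\ge1$, Hoeffding's inequality gives $\|\hat p-P_t(\cdot|s,a)\|_\infty\le\sqrt{\iota_0/k}$, except with probability $2Se^{-2\iota_0}$.

On these events, the new row lies below $P_t(\cdot|s,a)$, and for $k\ge1$ its missing mass is at most $2S\sqrt{\iota_0/k}$. This proves \eqref{eq:lost} when $nq_t(s)\ge8\iota_0$. Otherwise \eqref{eq:lost} follows from $q_t(s)\le\sqrt{q_t(s)}\le3\sqrt{\iota_0/n}$. The total failure probability over all $(c,t,s,a)$ is at most $3dSe^{-\iota_0}=\delta$.

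Under $\underline P^c$, any policy puts mass at most $q_t(s)$ on state $s$ at time $t$. By \eqref{eq:lost}, it loses mass at most $3S^2\sqrt{\iota_0/n}$ per step. Its time-$t$ distributions under $P$ and $\hat P^c$ both dominate the one under $\underline P^c$. They therefore differ by at most $6tS^2\sqrt{\iota_0/n}$ in $\ell_1$. Summing over $t$ gives $\epsilon_c\le3S^2T^2\sqrt{\iota_0/(N_cm)}$. Finally, $\sum_cw_c/\sqrt{N_c}\le\sqrt{S/N}$.
\end{proof}

\subsection{Proof of Lemmas~\ref{lem:flows} and~\ref{lem:influence}}\label{pf:flows}
\begin{proof}[Proof of Lemma~\ref{lem:flows}]
Write $\rho=\rho(x,y)$. Since $e^{-\rho}x\le y\le e^{\rho}x$, we have $\pi^{y,c}\ge e^{-2\rho}\pi^{x,c}$ entrywise. The probability of a trajectory contains at most $T$ policy factors. Hence $\bar y\ge e^{-2T\rho}\bar x\ge(1-2T\rho)\bar x$, which is the first claim.

Next, write $\pi_t^{y,c}=(1-\tau)\pi_t^{x,c}+\tau\tilde\pi_t$, where $\tau=1-e^{-2\rho}\le2\rho$ and $\tilde\pi\in\Pi$. The map $E_c(\pi)=\Gamma_c(\pi;P)-\Gamma_c(\pi;\hat P^c)$ is affine in each $\pi_t$ separately, and $\|E_c\|_1\le\epsilon_c$ on $\Pi$. Replacing $\pi_t^{x,c}$ by $\pi_t^{y,c}$ at one time step thus changes $E_c$ by at most $2\tau\epsilon_c$ in $\ell_1$. Make the $T$ replacements in turn, multiply by $w_c$ and sum over $c$.
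\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
Put $L=L_t^N$ and $f=R_t(z',L)$. Dividing a segment into pieces of length at most $N^{-1/2}$ shows that $\omega(r)\le(1+r\sqrt N)\,\omega(N^{-1/2})$. By independence, $\E\|L-\E L\|_1^2\le SA\,\E\|L-\E L\|^2\le SA/N$. Hence
\[
\Var f\le\E\big(f-R_t(z',\E L)\big)^2\le(1+\sqrt{SA})^2\,\omega(N^{-1/2})^2\le v_N^2 .
\]
The variables $\E[f\mid z_t^i]-\E f$ are projections of $f-\E f$ onto mutually orthogonal subspaces of $L^2$. By Bessel's inequality their variances sum to at most $v_N^2$. By symmetry, agents of one class contribute equal terms. So for $i$ in class $c$,
\[
\PP(z_t^i=z)\,\big(\E[f\mid z_t^i=z]-\E f\big)^2\le v_N^2/N_c .
\]
The first claim follows from $N_c\PP(z_t^i=z)=N\bar x_{c,t,z}$. For the second, $0\le b^x_{c,t,z}\le2\PP(L(z)=0)\le2e^{-N\bar x_{c,t,z}}$, and $2se^{-s}\le1$ for $s\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
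The symbols introduced in this subsection are local to it.

\begin{proof}[Proof of (a)]
The first action pays $0$. In each episode, the second action pays all its users the same random sign. Consider the two games in which this sign has mean $\Delta$ and $-\Delta$, where $\Delta=1/(4\sqrt M)$. We may reveal the sign after every episode.

If the agents choose the second action with average probability $p$, the Nash gaps in the two games are $\Delta(1-p)$ and $\Delta p$. The relative entropy per episode is $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$. By Pinsker's inequality, the laws of the two histories have total variation distance at most $\sqrt{3/32}<1/2$. The two expected regrets therefore sum to at least $M\Delta/2=\sqrt M/8$.
\end{proof}

For (b) we use Babichenko's randomized version \cite{Bab} of the lower bound of Hirsch, Papadimitriou and Vavasis \cite{HPV}, rescaled to the cube $[-1,1]^n$.

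\begin{theorem}[\cite{Bab}]\label{thm:bab}
There are constants $\lambda\ge1$ and $\varepsilon,c_1\in(0,1)$ such that the following holds for all large $n$. For every randomized algorithm that makes at most $2^{c_1n}$ value queries, there is a map $f:[-1,1]^n\to[-1,1]^n$, $\lambda$-Lipschitz in $\|\cdot\|_\infty$, on which the algorithm finds a point $u$ with $\|f(u)-u\|_\infty\le\varepsilon$ with probability at most $1/2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
A payoff common to all states and actions has no effect on monotonicity. It still affects incentives in the finite game, because each agent moves the empirical distribution. We hide $f$ in such a payoff.

\medskip\noindent\textit{Step 1: The game.}
Set
\[
\kappa=2n\lambda+2,\qquad\theta=\frac{\varepsilon}{12\kappa},\qquad h=\frac1{\theta\sqrt N},\qquad\tau=\frac2{Nh},\qquad\alpha=\frac{\omega_0(h)}{4n\kappa}.
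\]
For large $C_0$ we have $h\le1/(8n)$. Also $Nh^2\ge1$ and $\tau\le1/4$. The states are $1,\dots,2n$, each holding $N/(2n)$ agents, and the actions are $\pm1$. For $j\le n$, put
\[
u_j=\frac{L(j,1)-L(j,-1)}h,\qquad v_j=\frac{L(n+j,1)-L(n+j,-1)}h .
\]
Let $\clip$ be the coordinatewise projection onto $[-1,1]$. Given $f$ as in Theorem~\ref{thm:bab}, define $g(u)=(\kappa-1)\clip u+f(\clip u)$ and $H(u,v)=\ip{\clip v}{g(u)}$. The rewards are
\[
R(j,a,L)=\alpha\Big(H(u,v)+\frac{a\tau\kappa}2v_j\Big),\qquad R(n+j,a,L)=\alpha\Big(H(u,v)-\frac{a\tau\kappa}2u_j\Big).
\]
In $\ip{R(\cdot,L)-R(\cdot,L')}{L-L'}$, the term $H$ contributes nothing, because $L$ and $L'$ have equal mass. The two linear terms cancel. So Assumption~\ref{as:mono} holds with equality.

We have $\|g\|_\infty\le\kappa$ and $|H|\le n\kappa$, and $H$ is $2\kappa$-Lipschitz in the $\ell_1$ norm of $(u,v)$. If $\|L-L'\|_1=r$, then $H$ changes by at most $2n\kappa\min\{1,r/h\}$. Each linear term is bounded by $\kappa$ and changes by at most $\kappa r/(Nh^2)\le2\kappa\min\{1,r/h\}$. Thus $|R|\le1$, and each reward changes by at most $\omega_0(h)\min\{1,r/h\}\le\omega_0(r)$. Hence $\omega\le\omega_0$.

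\medskip\noindent\textit{Step 2: A small Nash gap gives a fixed point.}
Fix any profile with
\begin{equation}\label{eq:smallgap}
\NC(\boldsymbol\pi)<\frac{\alpha\tau\varepsilon}{16n}=\frac{\varepsilon^2\,\omega_0(h)}{384\,n^2\kappa^2\sqrt N}.
\end{equation}
Evaluate $u$ and $v$ at the empirical distribution, and let $\bar u,\bar v$ be their means. The vectors $u$ and $v$ are independent. Each coordinate has standard deviation at most $1/(h\sqrt N)=\theta$. An agent who switches from $-1$ to $1$ raises the coordinate belonging to its state by $\tau$.

Let $\alpha\tau I_i$ be agent $i$'s expected reward from action $1$ minus that from action $-1$. Then
\[
\NC(\boldsymbol\pi)=\frac{\alpha\tau}N\sum_i|I_i|\,\PP(a^iI_i<0).
\]
Suppose that all agents of one state have $I_i\ge\varepsilon/2$. By \eqref{eq:smallgap}, they choose $-1$ with average probability below $1/4$. The mean of their coordinate then exceeds $1/(4nh)\ge2$. The argument is symmetric in the sign, so we have the following rule.
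\begin{itemize}
\item[$(*)$] If all agents of a state have $I_i\ge\varepsilon/2$, the mean of its coordinate exceeds $2$. If all have $I_i\le-\varepsilon/2$, the mean is below $-2$.
\end{itemize}
Let the superscript $\pm$ indicate that agent $i$'s action is set to $\pm1$. By independence,
\begin{align*}
I_i&=\kappa\bar v_j+\tau^{-1}\ip{\E\clip v}{\E[g(u^+)-g(u^-)]}&&\text{in state }j,\\
I_i&=-\kappa\bar u_j+\chi_i\,\E g_j(u)&&\text{in state }n+j,
\end{align*}
where $\chi_i=\tau^{-1}\E[\clip v_j^+-\clip v_j^-]\in[0,1]$.

Suppose that $\bar v_j\ge1/2$. Then $\E\clip v_j\ge1/2-\theta\ge0$. In state $j$, the part $(\kappa-1)\clip u$ of $g$ contributes a nonnegative amount to $I_i$, and the part involving $f$ contributes at least $-n\lambda$. So $I_i\ge\kappa/2-n\lambda=1$, and $(*)$ gives $\bar u_j>2$. Then $I_i\le-\kappa$ in state $n+j$, and $(*)$ gives $\bar v_j<-2$, a contradiction. The case $\bar v_j\le-1/2$ is symmetric. Hence $\|\bar v\|_\infty<1/2$.

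Now let $i$ be in state $n+j$. If $|v_j-\bar v_j|\le1/4$, both $v_j^+$ and $v_j^-$ lie in $[-1,1]$. Markov's inequality therefore gives $\chi_i\ge1-4\theta$. Also $|\E g_j(u)-g_j(\bar u)|\le(\kappa-1+n\lambda)\theta\le2\kappa\theta$. So $I_i$ is within $6\kappa\theta=\varepsilon/2$ of
\[
E_j:=g_j(\bar u)-\kappa\bar u_j=\big(f_j(\clip\bar u)-\clip\bar u_j\big)+\kappa\big(\clip\bar u_j-\bar u_j\big).
\]
If $|E_j|\ge\varepsilon$, then $(*)$ contradicts $|\bar v_j|<1/2$. Thus $|E_j|<\varepsilon$. The two summands of $E_j$ never have opposite signs, because $f$ takes values in $[-1,1]^n$. We conclude that $\|f(\clip\bar u)-\clip\bar u\|_\infty<\varepsilon$.

\medskip\noindent\textit{Step 3: Simulating the learner.}
One episode can be simulated with one query to $f$, at the realized point $\clip u$. The point $\clip\bar u$ is determined by the profile, and a second query tests whether it is an $\varepsilon$-fixed point. For suitable $c_0$ and $C_0$ we have $2M\le2^{c_1n}$. By Theorem~\ref{thm:bab} and Step 2, there is an $f$ for which, with probability at least $1/2$, none of the $M$ profiles satisfies \eqref{eq:smallgap}. Since $\kappa=O(n)$ and $\omega_0(h)\ge\omega_0(N^{-1/2})$, the claimed bound follows.
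\end{proof}

\end{document}
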